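# The Value of Preview in Safe Flexible Trajectory Tracking under Random Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Flexible trajectory Tracking Control (MPFTC) handles a-priori unknown constraints by retiming the reference and ending every plan in a safe set. We study the average cost lost, relative to a clairvoyant controller, when the constraints are revealed exactly $N$ steps ahead. We assume that the clock rate is unconstrained and decoupled from the error dynamics, that the constraints are i.i.d. in time and stationary along the reference, and that a safe equilibrium can be entered and left at bounded cost without retiming. The dynamics may be nonlinear and the constraints nonconvex. We prove that MPFTC, solved globally and applied for half of its horizon, loses $O(N^{-1/2})$ per step. Our main result is that it also attains every rate $N^{-\beta}$, $0<\beta<1$, that any safe controller can attain, although it uses no statistics of the environment. For Poisson obstacles of positive average cost, no controller attains $o(N^{-4/5})$. Finally, in a separate stop-and-go model with independent Bernoulli obstacles, the optimal loss is exactly of order $N^{-2/3}$, and MPFTC attains it.

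## I. INTRODUCTION

Model Predictive Control (MPC) of a mobile system must respect constraints that become known only during operation. Batkovic, Falcone, Ali and Zanon [1] introduced MPFTC for this purpose. Their controller can change the rate of the reference clock at a quadratic cost, and each of its plans ends in a safe set. They prove recursive feasibility, with the stated aim of following the reference as closely as safety permits. Later work covers vehicle experiments [2], dynamically infeasible references [3], and convergence under partially unknown constraints [4]. These results do not say how close the controller comes to that aim when obstacles keep interfering with the reference, or whether a better safe controller exists.

The value of preview is well understood when the reference has fixed timing. The loss decays exponentially with the horizon in linear-quadratic problems [5] and for systems with a linear embedding [6]. Bounds of order $1/N$ hold for some nonconvex problems [7]. In general decision processes, however, planning in fixed batches can be far worse than the best use of the same preview [8]. Closest to our setting, Ma and Karaman [9] relate motion in a random field to last-passage percolation and bound the sensing range that an iterative planner needs for near-optimal reward.

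Flexible timing changes the problem because an accumulated time shift is not penalized. The controller chooses among a continuum of schedules, each of which meets different obstacles. Its optimal clock is a directed path in a random medium, as in the randomly kicked Burgers equation [10] and in [11]. The fluctuation exponents of such paths are unknown in general. We show that MPFTC can be compared with all causal controllers without knowing them.

Contributions (a)–(c) concern an unconstrained, decoupled clock under Assumptions 1–3 below, and (d) concerns a clock that either runs or stops.

- **(a)** Multi-step MPFTC loses $O(N^{-1/2})$ per step, uniformly in the law of the constraints (Theorem 1).
- **(b)** It attains every rate $N^{-\beta}$, $0<\beta<1$, that is attainable by safe controllers with the same preview, including those that know this law (Theorem 2).
- **(c)** For Poisson obstacles of positive average cost, no controller attains $o(N^{-4/5})$. Thus neither the exponential rate nor the rate $1/N$ carries over to flexible timing (Theorem 3).
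- **(d)** For stop-and-go motion among Bernoulli obstacles, the optimal rate is $N^{-2/3}$ (Theorem 4).

The proofs borrow from percolation theory. Bounds like (a), with logarithmic factors, go back to Alexander [12]. The fluctuation estimate behind (c) follows ideas in [11], [13], [14], and random and nonrandom fluctuations are related in [15]. The model in (d) is that of Seppäläinen and Johansson [16], [17]. These works study paths optimized with full information. To our knowledge, the statements (b)–(d) about all controllers with finite preview are new.

Section II states the problem. Section III presents the controller and bounds its loss, and Section IV proves rate optimality. Section V analyzes the two obstacle models, and Section VI concludes.

### A. Notation

The symbols $c,C$ denote positive constants whose values may change. They are absolute in Sections III and IV, and may depend on the model in Section V and the Appendix. For a sequence $b_i$, we write $\langle b_i\rangle:=\limsup_{I\to\infty}I^{-1}\sum_{i=0}^{I-1}b_i$.

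## II. PROBLEM DESCRIPTION

As in [1], with unit sampling time, the reference is evaluated at a fictitious time obeying $\tau_{k+1}=\tau_k+1+v_k$. Let $\theta_k:=\tau_k-k$ be the clock offset, and let $e_k$ and $u_k$ be the state and input deviations from the retimed reference. We consider

$$\theta_{k+1}=\theta_k+v_k,\qquad e_{k+1}=f(e_k,u_k),\qquad v_k\in\mathbb R, \tag{1}$$

with known and a-priori unknown constraints

$$h(e_k,u_k)\le0,\qquad g_k(\theta_k,e_k)\le0. \tag{2}$$

This describes a system whose motion along the reference is velocity controlled and does not affect the transverse dynamics. The stage cost is $q(e_k,u_k)+wv_k^2$, with $q\ge0$ and $w>0$.

A trajectory on $[s,t]$ is *feasible* if (1) and (2) hold for $s\le k<t$. Its cost is the sum of the stage costs over these $k$. The system starts from $\theta_0=0$ at the safe equilibrium $e^{\rm s}$ of Assumption 3.

**Definition 1 (Safe controller with preview).** A controller has preview $N$ if $(u_k,v_k)$ is a measurable function of $g_0,\dots,g_{k+N-1}$ and an independent random seed. It is safe if (2) holds almost surely for all $k$.

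Using the true constraints inside the preview and the worst case beyond it gives consistent predictions in the sense of [1, Assumption 4].

Let $V_T^\star$ be the least cost of a feasible trajectory on $[0,T]$ from the initial state. The average cost of a controller, the clairvoyant cost, and the unavoidable loss are

$$J:=\big\langle \mathbb E[q(e_k,u_k)+wv_k^2]\big\rangle,\qquad \mu:=\liminf_{T\to\infty}\frac{\mathbb EV_T^\star}{T},\qquad R^\star(N):=\inf J-\mu. \tag{3}$$

The infimum is over all safe controllers with preview $N$, with no limit on memory, computation or knowledge of the law of $g_k$. The function $R^\star$ is nonnegative and nonincreasing. Our aim is to determine how fast it decays and whether MPFTC matches it.

## III. MODEL PREDICTIVE FLEXIBLE TRACKING CONTROL

At time $k$ the controller solves, to global optimality,

$$\begin{aligned}\min\ &\sum_{n=k}^{k+N-1}q(e_{n|k},u_{n|k})+wv_{n|k}^2\\ \text{s.t. }&(\theta_{k|k},e_{k|k})=(\theta_k,e_k),\\ &\text{(1) and (2) for }k\le n<k+N,\\ &e_{k+N|k}=e^{\rm s}.\end{aligned} \tag{4}$$

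It applies the first $\lceil N/2\rceil$ inputs and then solves (4) again. This multi-step update differs from [1], where one input is applied. We write $R^{\rm mpc}(N)$ for the resulting loss $J-\mu$.

**Assumption 1 (Regularity).** The functions $f$ and $q$ are continuous, the set $\{h\le0\}$ is compact, and the $g_k$ are random lower semicontinuous functions.

This ensures that optimal trajectories exist and can be chosen measurably.

**Assumption 2 (Environment).** The $g_k$ are i.i.d., and $g_k(\cdot+\sigma,\cdot)$ has the same law as $g_k$ for every $\sigma\in\mathbb R$.

Correlations along the reference are arbitrary.

**Assumption 3 (Safe set).** There are a state $e^{\rm s}$, an input $u^{\rm s}$ and $c_0>0$ such that, for every realization of the constraints:

**a)** $f(e^{\rm s},u^{\rm s})=e^{\rm s}$, $h(e^{\rm s},u^{\rm s})\le0$, $q(e^{\rm s},u^{\rm s})\le c_0$, and $g_k(\theta,e^{\rm s})\le0$ for all $k,\theta$;

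**b)** every feasible trajectory on $[s,t]$ can be replaced by a feasible one with the same offsets $\theta_s,\dots,\theta_t$, which starts and ends at $e^{\rm s}$ and costs at most $c_0$ more.

The safe set therefore acts like an emergency lane, which can be used at any clock rate. Safety by standing still is treated in Section V-B.

**Example 1.** Let $e\in[0,1]$ be a lateral displacement, with $e_{k+1}=e_k+u_k\in[0,1]$ and $|u_k|\le1/d$ for an integer $d$. Obstacles entering from one side impose $e_k\ge\xi_k(\theta_k)$, where $\xi_k$ takes values in $[0,1]$. Take $e^{\rm s}=1$. Replacing $e_k$ by $\max\{e_k,1-(k-s)/d,1-(t-k)/d\}$ changes at most $2d$ stages, so Assumption 3 holds. The constraint is generally nonconvex in $\theta$, since the system can pass before or after an obstacle.

By rescaling the cost and then $\theta$, we take $c_0=w=1$ in all proofs that use Assumptions 1–3.

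Let $H_{s,t}(x,y)$ be the least cost of a feasible trajectory from $(x,e^{\rm s})$ at time $s$ to $(y,e^{\rm s})$ at time $t$. Define

$$U_{s,t}(x,y):=H_{s,t}(x,y)-\frac{(y-x)^2}{t-s},\qquad P_n:=\mathbb EH_{0,n}(0,0),\qquad \Delta_n:=P_n-\mu n. \tag{5}$$

**Lemma 1.** *Suppose that Assumptions 1–3 hold.*

*a) A feasible trajectory on $[s,t]$ costs at least $H_{s,t}(\theta_s,\theta_t)-1$. Changing one function $g_k$ changes $H_{s,t}$ by at most $2$.*

*b) The field $U_{0,n}$ is continuous, takes values in $[0,n]$, and is stationary under translations of $\mathbb R^2$.*

*c) The sequence $\Delta_n$ is subadditive, $0\le\Delta_n\le n$, and*

$$P_{n+2m}\le2P_m+\mathbb E\min_{x,y}\Big[U_{0,n}(x,y)+\frac{(y-x)^2}{n}+\frac{x^2+y^2}{m}\Big]. \tag{6}$$

*d) The controller based on (4) is safe, and $R^{\rm mpc}(N)\le\Delta_m/m$ for $m=\lceil N/2\rceil$.*

*Proof.* a) The first claim is Assumption 3b. For the second, cut an optimal trajectory at time $k$ and apply that assumption to both parts. The result has $e_k=e^{\rm s}$, so it is feasible for any $g_k$.

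b) The clock cost is at least $(y-x)^2/n$. Staying at $e^{\rm s}$ with constant $v$ gives the upper bound. Feasibility does not involve $x$ or $y$. Hence, for $n\ge2$, the function $H_{0,n}-x^2-y^2$ is a finite-valued infimum of affine functions, and is continuous. For $n=1$ the field is constant.

Adding an affine function of $k$ to $\theta_k$ leaves $\sum v_k^2-(\sum v_k)^2/n$ unchanged. It shifts each $g_k$, which preserves their joint law. This proves stationarity.

c) Concatenation gives subadditivity and $\mu n\le P_n\le n$. For (6), take consecutive intervals of lengths $m,n,m$, and choose $(x,y)$ to minimize the bracket using only the middle interval. By independence and b), the outer intervals have conditional expected costs $P_m+x^2/m$ and $P_m+y^2/m$.

d) Let $V_j$ be the value of (4) at time $jm$, so that $V_0\le N$. The corresponding plan ends at time $t=jm+N$ in a state $(x,e^{\rm s})$, where $x$ is independent of $g_t,g_{t+1},\dots$. Append an optimizer of $H_{t,t+m}(x,x)$ to the unused part of the plan. This gives a feasible plan for the next problem, so the controller is safe. It also shows that the $m$ applied steps have expected cost at most $\mathbb EV_j-\mathbb EV_{j+1}+P_m$. Summing over $j$ gives $J\le P_m/m$. ∎

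We can now bound the loss.

**Theorem 1 (Uniform performance bound).** *Suppose that Assumptions 1–3 hold. Then $\Delta_n\le127c_0\sqrt n$ and $R^{\rm mpc}(N)\le180c_0/\sqrt N$ for all $n,N\ge1$.*

*Proof.* Put $W=n^{3/4}$, $\lambda=n^{-1/2}$ and $Z_n=\min_{[0,W]^2}U_{0,n}$. Lemma 1a and the bounded differences inequality [18] give $\mathbb E\exp(-\lambda(Z_n-\mathbb EZ_n))\le\exp(1/2)$.

Write $U_i=U_{in,(i+1)n}$. We first show that

$$\mathbb E\inf_{x_0=0,\,x_1,\dots,x_I}\ \sum_{i<I}\Big[U_i(x_i,x_{i+1})+\frac{(x_{i+1}-x_i)^2}{2n}\Big]\ge I\,(\mathbb EZ_n-3\sqrt n). \tag{7}$$

Fix the integers $j_i=\lfloor x_i/W\rfloor$. The terms $U_i(x_i,x_{i+1})$ are then bounded below by independent copies of $Z_n$. The $i$th quadratic term is at least $\frac12\sqrt n\,(|j_{i+1}-j_i|-1)_+^2$. Since $\sum_{j\in\mathbb Z}\exp(-\frac12(|j|-1)_+^2)<5$, summing over all integer sequences bounds the expectation of $\exp(-\lambda\inf\sum[\cdots])$ by $\big(5\exp(\frac12-\lambda\mathbb EZ_n)\big)^I$. Jensen's inequality gives (7).

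Apply Lemma 1a to each block of a clairvoyant trajectory. Together with (7), this yields $\mathbb EZ_n\le\mu n+4\sqrt n$. On the other hand, (6) yields

$$P_{n+2m}\le2P_m+\mathbb EZ_n+(1+2n/m)\sqrt n. \tag{8}$$

For $T\ge8$, choose $m=\lfloor T/8\rfloor\ge T/16$ and $n=T-2m$. Then $\Delta_T\le2\Delta_m+37\sqrt T$. Since $\Delta_T\le T$ for $T<8$ and $254/\sqrt8+37<127$, induction gives $\Delta_T\le127\sqrt T$. Lemma 1d completes the proof. ∎

**Remark 1.** Suppose that $v\equiv0$ is imposed on both the controller and the clairvoyant benchmark. Applying Assumption 3b block by block gives $P_m\le\mu m+c_0$, so the loss is at most $2c_0/N$. Flexible timing can only lower the benchmark, but Section V shows that it can make the benchmark harder to approach.

## IV. COMPARISON WITH ALL SAFE CONTROLLERS

Theorem 1 does not exclude that a controller designed for a particular environment has a much better rate. To compare the two, we turn an arbitrary controller into an upper bound on $\Delta_n$.

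There are two difficulties. A running controller has already selected its offset to suit the coming obstacles, whereas $P_n$ starts from a fixed offset. Its clock also drifts, whereas $P_n$ must return to zero. Sections IV-A and IV-B bound the clock motion, Section IV-C removes both effects by feedback, and Section IV-D gives the main theorem.

### A. Halving a Quadratic Penalty

**Lemma 2.** *Let $U$ be a uniformly bounded, continuous, stationary random field on $\mathbb R^d$, $d\le2$. For a positive definite quadratic form $Q$, put*

$$G(Q):=\mathbb E\big[U(0)-\min_y\big(U(y)+Q(y)\big)\big].$$

*Then $G(Q/2)\le17\,G(Q)$.*

*Proof.* After a linear change of variables, $Q=|\cdot|^2$. For $j=1,2$, let $\Psi_j(x)=\min_y\big(U(y)+|y-x|^2/j\big)$. Let $y=y(x)$ attain $\Psi_2(x)$, and put $z(x)=(x+y)/2$ and $D=|y-x|^2$. The definitions give

$$\Psi_1(x)\le\Psi_2(x)+\tfrac12D,\qquad U(z)\ge U(y)+\tfrac38D,\qquad \Psi_1(z)\le U(y)+\tfrac14D.$$

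Hence $(\Psi_1-\Psi_2)(x)\le4\,(U-\Psi_1)(z(x))$.

Adding the optimality inequalities at $x$ and $x'$ gives $(y(x)-y(x'))^\top(x-x')\ge0$. Thus $|z(x)-z(x')|\ge|x-x'|/2$, and taking a preimage under $z$ multiplies Lebesgue measure by at most $2^d\le4$. Moreover, $U-\Psi_1\ge0$ and $|z(x)-x|$ is uniformly bounded. Average over a cube, take expectations, and let the cube grow. By stationarity, $G(Q/2)-G(Q)\le16\,G(Q)$. ∎

### B. Clock Motion under Finite Preview

Fix a safe controller with preview $N$ and finite loss $R=J-\mu$. Divide time into blocks $[iN,(i+1)N]$. Let $x_i=\theta_{iN}$ and $r_i=x_{i+1}-x_i$, with $x_{-1}=0$. Let $\ell_i$ be the cost of block $i$. Then $\langle\mathbb E\ell_i\rangle\le N(\mu+R)$ and $\mathbb Er_i^2\le N\mathbb E\ell_i<\infty$.

Let $\mathcal F_k$ be generated by the seed and by $g_0,\dots,g_{k-1}$. Finite preview enters only through the fact that **$x_{i-1}$ is $\mathcal F_{iN}$-measurable**.

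**Lemma 3.** *Under Assumptions 1–3,*

$$\langle\mathbb Er_i^2\rangle\le CN(NR+\Delta_N+1). \tag{9}$$

*Proof.* Take $U=U_{0,N}$ and $Q(x,y)=(y-x)^2/N+(x^2+y^2)/(8N)$. By (6) and subadditivity,

$$G(Q)\le\Delta_N+2\Delta_{8N}-\Delta_{17N}\le17\Delta_N.$$

Lemma 2 gives $G(Q/2)\le289\Delta_N$.

The field $U_i=U_{iN,(i+1)N}$ is independent of $x_{i-1}$. Centered at $(x_{i-1},x_{i-1})$, it therefore has the law of $U$. Consequently,

$$\mathbb E\big[U_i(x_i,x_{i+1})+\tfrac12Q(r_{i-1},r_{i-1}+r_i)\big]\ge\mu N-289\Delta_N.$$

Lemma 1a gives $\ell_i+1\ge U_i(x_i,x_{i+1})+r_i^2/N$. Using $(r_{i-1}+r_i)^2\le2r_{i-1}^2+2r_i^2$, we obtain

$$\mathbb E\ell_i+1\ge\mu N-289\Delta_N+\frac{6\,\mathbb Er_i^2-3\,\mathbb Er_{i-1}^2}{16N}.$$

Summing over $i<I$, with $r_{-1}=0$, proves (9). ∎

### C. From a Controller to a Plan

**Lemma 4.** *Under Assumptions 1–3, for all integers $K,N\ge1$ and $m\ge6N$,*

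$$\Delta_{KN+2m}\le2\Delta_m+1+CKN\Big(R^\star(N)+\frac{\Delta_N+1}{m}\Big). \tag{10}$$

*Proof.* Consider the blocks $i=j,\dots,j+K-1$ of a controller as above. We add a piecewise affine shift $\sigma_k$ to its offset, starting with $\sigma_{jN}=-x_{j-1}$. Write $y_i=x_i+\sigma_{iN}$ for $i\ge j$, and put $y_{j-1}=0$. On block $i$, give $\sigma$ the slope

$$a_i=-y_{i-1}/m.$$

This feedback is delayed by one block. By induction, both $a_i$ and the values of $\sigma$ on block $i$ are $\mathcal F_{iN}$-measurable.

The shifted trajectory is feasible for $g_k'(\theta,e)=g_k(\theta-\sigma_k,e)$. By Assumption 2, the conditional law of $g_k'$ given $\mathcal F_k$ is the law of $g_0$. Thus the $g_k'$ in these blocks are again i.i.d. with that law.

Put $a_{j-1}=0$ and $d_i=y_{i+1}-y_i=r_i+Na_i$ for $i\ge j-1$. The shift changes the cost of block $i$ by $2a_ir_i+Na_i^2=2a_id_i-Na_i^2$. Moreover,

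$$2ma_id_i=y_i^2-y_{i+1}^2+d_i^2+2d_{i-1}d_i.$$

We sum this identity and use $y_j=d_{j-1}$ and $2d_{i-1}d_i\le d_{i-1}^2+d_i^2$. This gives

$$\begin{aligned}\sum_{i=j}^{j+K-1}(2a_id_i-Na_i^2)+\frac{y_j^2+y_{j+K}^2}{m}&\le\sum_{i=j-1}^{j+K-1}\Big(\frac{3d_i^2}{m}-Na_i^2\Big)\\&\le\frac6m\sum_{i=j-1}^{j+K-1}r_i^2.\end{aligned} \tag{11}$$

The last step uses $d_i^2\le2r_i^2+2N^2a_i^2$ and $m\ge6N$.

By Assumption 3b, we can make the shifted trajectory start and end at $e^{\rm s}$ at an extra cost of at most one. Attach $m$ fresh independent constraint functions at each end, and use optimal trajectories from $0$ to $y_j$ and from $y_{j+K}$ to $0$. Their conditional expected costs add up to $2P_m+(y_j^2+y_{j+K}^2)/m$.

We have built a feasible trajectory from $(0,e^{\rm s})$ to $(0,e^{\rm s})$ in an environment with the original law. By (11),

$$P_{KN+2m}\le2P_m+1+\sum_{i=j}^{j+K-1}\mathbb E\ell_i+\frac6m\sum_{i=j-1}^{j+K-1}\mathbb Er_i^2.$$

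Averaging over $j$ and applying Lemma 3 gives (10) with $R$ in place of $R^\star(N)$. It remains to take the infimum over controllers. ∎

### D. Rate Optimality of MPFTC

**Theorem 2 (Rate optimality).** *For each $\beta\in(0,1)$ there is a constant $C_\beta$, depending only on $\beta$, such that every problem satisfying Assumptions 1–3 obeys*

$$N^\beta R^{\rm mpc}(N)\le C_\beta\Big(c_0+\max_{1\le n\le N}n^\beta R^\star(n)\Big)\qquad\text{for all }N\ge1. \tag{12}$$

*In particular, $R^{\rm mpc}(N)=O(N^{-\beta})$ if and only if $R^\star(N)=O(N^{-\beta})$.*

*Proof.* Put $\gamma=1-\beta$, fix an integer $M$, and define

$$A=\max_{1\le n\le M}\frac{\Delta_n+1}{n^\gamma},\qquad B=\max_{1\le n\le M}n^\beta R^\star(n).$$

Let $C$ be the constant in (10). Choose $0<\varepsilon_1\le1/4$ with $2\varepsilon_1^\gamma\le1/4$. Then choose $0<\varepsilon_2\le\varepsilon_1/12$ with $(1+2C/\varepsilon_1)\varepsilon_2^\gamma\le1/4$.

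For $1/\varepsilon_2\le n\le M$, set $m=\lfloor\varepsilon_1n\rfloor$ and $L=\lfloor\varepsilon_2n\rfloor$. Then $m\ge6L$, and $n=KL+2m+s$ with $K\ge1$ and $0\le s<L$. With $\Delta_0=0$, subadditivity and Lemma 4 give

$$\begin{aligned}\Delta_n+1&\le2(\Delta_m+1)+\Delta_s+\frac{2C}{\varepsilon_1}(\Delta_L+1)+CnR^\star(L)\\&\le n^\gamma\big(\tfrac12A+C(2/\varepsilon_2)^\beta B\big).\end{aligned}$$

For $n<1/\varepsilon_2$, we use $\Delta_n\le n$. Thus $A\le\frac12A+C'_\beta(1+B)$, which gives

$$\Delta_n+1\le2C'_\beta\,n^{1-\beta}(1+B),\qquad n\le M. \tag{13}$$

Taking $M=N$ and $n=\lceil N/2\rceil$, Lemma 1d yields (12). The equivalence follows because $R^\star\le R^{\rm mpc}$. ∎

**Remark 2.** Theorem 2 compares decay rates. Under Assumptions 1–3, scenario trees, learned terminal costs and exact stochastic dynamic programming may reduce the loss at a given horizon. They cannot attain an exponent $\beta<1$ that the deterministic problem (4) misses.

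## V. EXAMPLES

We now study the unavoidable loss in two models. The first lies within the general framework and shows that fast decay is impossible. The second has a bounded clock rate and admits an exact exponent.

### A. Poisson Obstacles

At each time, independently, let obstacle centers form a homogeneous Poisson process on the $\theta$-axis. An obstacle centered at $a$ forbids $(\theta-a,e)\in\mathcal O$. Here $\mathcal O$ is a fixed open subset of $(-\rho,\rho)\times\{e\ne e^{\rm s}\}$. The reference is feasible in the absence of obstacles, that is, $f(0,0)=0$, $h(0,0)\le0$ and $q(0,0)=0$. Assumption 2 holds by construction.

**Lemma 5.** *Suppose that this model satisfies Assumptions 1 and 3 and that $\mu>0$. Then $\max_{k\le n}\Delta_k\ge cn^{1/5}$ for all large $n$.*

The proof is in Appendix A. The lemma concerns plans with fixed endpoints, and Section IV turns it into a statement about every controller.

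**Theorem 3 (Limit on the value of preview).** *Under the hypotheses of Lemma 5,*

$$\limsup_{N\to\infty}N^{4/5}R^\star(N)>0.$$

*Proof.* Otherwise $\max_{n\le M}n^{9/10}R^\star(n)=o(M^{1/10})$. Then (13) with $\beta=9/10$ gives $\max_{n\le M}\Delta_n=o(M^{1/5})$, contradicting Lemma 5. ∎

**Remark 3.** Suppose that an obstacle forces a stage cost of at least $q_0>0$ on an interval of offsets. For fixed $n$, we have $\liminf P_n\ge q_0n$ as the intensity tends to infinity. Theorem 1 gives $\mu\ge P_n/n-127c_0/\sqrt n$, so $\mu>0$ at all sufficiently high intensities.

### B. Stop-and-Go Tracking

We now replace (1), (2) and Assumptions 1–3 by the following model. The clock either runs or stops, so $v_k\in\{0,-1\}$ and the delay $-\theta_k$ is an integer. The obstacle indicators $\xi_{k,x}$, $x\in\mathbb Z$, are independent Bernoulli variables with parameter $p\in(0,1)$. The stage cost is $u_k^2+wv_k^2$, and the unknown constraint is

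$$(1+v_k)(\xi_{k,-\theta_k}-u_k)\le0. \tag{14}$$

Moving past an obstacle thus requires an evasive input of cost one. Standing still is always safe and costs $w$. Definition 1 and (3) are unchanged, with (14) as the constraint. Problem (4) needs no terminal constraint, because the system can stop at once.

In this subsection, $H_{s,t}(x,y)$ is the least cost from delay $x$ to delay $y$. It is infinite unless $0\le y-x\le t-s$. The next lemma is proved in Appendix B, on a probability space enlarged by independent random walks.

**Lemma 6.** *Let $\alpha_0\in(0,p)$ solve $\alpha_0(1-\alpha_0)=w(p-\alpha_0)$.*

*a) There is a centered two-sided random walk $S$, with $S(0)=0$ and step variance $\varsigma^2\in(0,\infty)$, with the following property. If $S$ is independent of the obstacles and $B(x)=\min_y[H_{0,n}(x,y)+S(y)]$, then $\mathbb EB(0)=\alpha_0n$ and $B-B(0)$ has the law of $S$.*

*b) There are $\nu\in(0,1)$ and $\kappa>0$ for which the following holds. Write*

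$$\hat H=\frac{H_{0,n}(x,y)-\alpha_0n}{n^{1/3}},\qquad a=\frac{|x|}{n^{2/3}},\qquad z=\frac{y-x-\nu n}{n^{2/3}}.$$

*For each $t\in\mathbb R$ and $n\ge n_0(t)$, there is a random variable $Y_t\ge0$ with $\mathbb EY_t\le C(1+|t|)$ such that, for all $x,y$,*

$$\hat H\ge-\kappa t^2-tz-\big(Y_t+\tfrac12a+\tfrac14|z|\big). \tag{15}$$

*Moreover, for every $x$ there is a point $y=y_t(x)$ at which*

$$\hat H\le-\kappa t^2-tz+\big(Y_t+\tfrac12a+\tfrac14|z|\big). \tag{16}$$

We also use Kingman's inequality [19]: a centered walk with step variance $\varsigma^2$ satisfies $\mathbb E\sup_{j\ge0}(S(j)-\eta j)\le\varsigma^2/(2\eta)$ for every $\eta>0$.

**Theorem 4 (Exact exponent).** *In the stop-and-go model, for every $p\in(0,1)$ and $w>0$, we have $\mu=\alpha_0$ and*

$$cN^{-2/3}\le R^\star(N)\le R^{\rm mpc}(N)\le CN^{-2/3}\qquad\text{for all }N\ge1,$$

*where $c$ and $C$ depend only on $p$ and $w$.*

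*Proof.* Taking $t=\pm1$ in (15) gives

$$\hat H\ge\tfrac34|z|-\tfrac12a-Y',\qquad Y':=\kappa+Y_1+Y_{-1}. \tag{17}$$

*Upper bound.* At $x=0$ and $y=y_0(0)$, (16) and (17) give $|z|\le2(Y_0+Y')$. By (16), $\mathbb EV_n^\star\le\alpha_0n+Cn^{1/3}$. A minimizer $y^*$ of $H_{0,n}(0,\cdot)$ is independent of $S$, so

$$\mathbb EV_n^\star=\mathbb E[V_n^\star+S(y^*)]\ge\mathbb EB(0)=\alpha_0n.$$

Hence $\mu=\alpha_0$. The argument of Lemma 1d, with a free endpoint for the appended trajectory, gives $J\le\mathbb EV_m^\star/m$ for $m=\lceil N/2\rceil$. This proves the upper bound.

*Cost from a selected starting point.* We claim that, for large $n$ and every integrable integer random variable $x$, which may depend on all obstacles,

$$\mathbb E\min_yH_{0,n}(x,y)\ge\mu n+cn^{1/3}-Cn^{-1/3}\,\mathbb E|x|. \tag{18}$$

Fix a large $K$ and let $Y$ be the sum of $Y_t$ over $t\in\{0,\pm1,\pm K,\pm2K\}$. Then $\mathbb EY\le C_1K$, with $C_1$ independent of $K$. The event $\mathcal G=\{Y\le2C_1K,\ a\le1\}$ has probability at least $\frac12-\mathbb Ea$.

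At $y_K(x)$, compare (16) for $t=K$ with (15) for $t=0$ and $t=2K$. On $\mathcal G$ this gives

$$-Kz+\tfrac12|z|\ge\kappa K^2-Y-1,\qquad -Kz-\tfrac12|z|\le3\kappa K^2+Y+1.$$

For large $K$, these imply $-CK\le z\le-1$. In the same way, $1\le z\le CK$ at $y_{-K}(x)$. By (16) and (17), both points have cost within $C_2n^{1/3}$ of the minimum, where $C_2$ depends on $K$ but not on $n$. At least one of them, say $y'$, is at distance at least $n^{2/3}$ from a chosen minimizer $y^*$ of $H_{0,n}(x,\cdot)$.

Take $S$ as in Lemma 6a, independent of everything so far, and set

$$\Gamma=H_{0,n}(x,y^*)+S(y^*)-B(x)\ge0.$$

By the central limit theorem, on $\mathcal G$ the event $S(y^*)-S(y')\ge(C_2+1)n^{1/3}$ has conditional probability at least some $c_1>0$. On this event $\Gamma\ge n^{1/3}$. Since $\mathbb ES(y^*)=0$,

$$\mathbb E\min_yH_{0,n}(x,y)\ge\mathbb EB(x)+c_1n^{1/3}\big(\tfrac12-\mathbb Ea\big).$$

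Lemma 6a and Kingman's inequality give $\mathbb EB(x)\ge\mu n-\varsigma^2/\eta-\eta\,\mathbb E|x|$. Choosing $\eta=4\varsigma^2/(c_1n^{1/3})$ proves (18).

*Lower bound.* Since $R^\star$ is nonincreasing, it suffices to consider large $N$ and a safe controller with loss $R\le N^{-2/3}$. Let $x_i$ be its delay at time $iN$, let $\ell_i$ be the cost of block $i$, and put $r_i=x_{i+1}-x_i-\nu N$.

The point $x_{i-1}+\lfloor\nu N\rfloor$ is independent of all obstacles from time $iN$ on. Viewed from this point, those obstacles have their original law, and $x_i$ is at distance at most $|r_{i-1}|+1$. Thus (17) gives

$$\mathbb E\ell_i-\mu N\ge N^{-1/3}\big(\tfrac34\mathbb E|r_i|-\tfrac12\mathbb E|r_{i-1}|\big)-CN^{1/3}.$$

Averaging over $i$ yields $\langle\mathbb E|r_i|\rangle\le CN^{2/3}$.

With the same centering, apply (18) to the interval of length $n=LN$ starting at $iN$, and average over $i$:

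$$LNR\ge\big(cL^{1/3}-CL^{-1/3}\big)N^{1/3}.$$

The bracket is positive for a sufficiently large fixed integer $L$. ∎

## VI. CONCLUSIONS

For a decoupled, unconstrained clock under Assumptions 1–3, multi-step MPFTC tracks as well as safety allows in a precise sense: it attains every power rate with exponent below one that any safe controller attains. For Poisson obstacles of positive average cost, the best exponent lies between $1/2$ and $4/5$. In the stop-and-go model, a preview of order $\varepsilon^{-3/2}$ is necessary and sufficient for a loss of $\varepsilon$ per step.

We expect the exponent $2/3$ for Poisson obstacles as well, but have not proved it. The analysis also leaves open the case of one applied input per plan, inertia along the reference, and constraints that are dependent over time.

## APPENDIX

### A. Proof of Lemma 5

We choose constants $L$, $b$ and $K\ge1$, in this order, and then let $n$ be a large multiple of $L$. This suffices by monotonicity. Put

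$$\bar\Delta=1+\max_{k\le n}\Delta_k,\qquad W=K\sqrt{n\bar\Delta},\qquad F=H_{0,n}(0,0)-H_{0,n}(W,W).$$

We bound $\mathbb E|F|$ from above and from below.

*Upper bound.* In (6), take $m=n$ and restrict the minimum to $(0,0)$ and $(W,W)$. The smaller of the two terms of $F$ has mean $P_n-\frac12\mathbb E|F|$. Therefore

$$\mathbb E|F|\le6\Delta_n+4W^2/n\le10K^2\bar\Delta. \tag{19}$$

*Localization.* Consider an optimizer of $H_{0,n}(0,0)$ and a time $0<k<n$. The field $U(y)=U_{0,k}(0,y)+U_{k,n}(y,0)$ is stationary, with mean $P_k+P_{n-k}\ge P_n$. Put $Q(y)=y^2/k+y^2/(n-k)\ge4y^2/n$.

Concatenation gives $\mathbb E\min(U+Q)\ge P_n$, so $G(Q)\le2\bar\Delta$. By Lemma 2, $\mathbb E\min(U+Q/2)\ge P_n-34\bar\Delta$. Lemma 1a gives $U(\theta_k)+Q(\theta_k)\le H_{0,n}(0,0)+2$. Hence $\mathbb E\theta_k^2\le18n\bar\Delta$, and

$$\mathbb P(|\theta_k|>W/4)\le288/K^2. \tag{20}$$

The same bound holds for $\theta_k-W$ along an optimizer of $H_{0,n}(W,W)$.

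*Blocks in which obstacles are costly.* Divide the first optimizer into blocks of length $L$, with costs $\ell_i$ and offset increments $r_i$. By (8) and Theorem 1, $\mathbb EZ_L\ge\mu L-C\sqrt L$. Lemma 1a and (7) then give

$$\mathbb E\sum_i\Big(\ell_i-\frac{r_i^2}{2L}\Big)\ge\mu n-\frac{Cn}{\sqrt L}.$$

Since $\mathbb E\sum\ell_i\le\mu n+127\sqrt n$, it follows that $\mathbb E\sum r_i^2/L\le Cn/\sqrt L$, with $C$ absolute. Also, $\sum\ell_i/n\to\mu$ in probability, by bounded differences.

Put $s_i=\ell_i-r_i^2/L$. We can therefore choose $L\ge16/\mu$ so that $\sum s_i\ge\mu n/2$ with probability at least $0.99$.

Replacing one block by constant-rate motion at $e^{\rm s}$, and applying Assumption 3b to the two remaining parts, shows that $s_i\le L+2\le3L$. On the above event, at least $\mu n/(12L)$ blocks thus have $s_i\ge\mu L/4\ge4$.

Partition the $\theta$-axis into intervals of length $b\ge2\rho$, with an independent uniform shift. A *box* is the product of a time block $[iL,(i+1)L)$ and such an interval contained in $[-W/2,W/2]$. Call block $i$ *useful* if $s_i\ge4$ and the $\rho$-neighborhood of the segment between its end offsets lies in the interval of one box.

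Given the trajectory, that neighborhood meets a grid point with probability at most $(|r_i|+2\rho)/b$. If it meets none, $|\theta_{iL}|\le W/4$ and $W\ge4b$, then it lies in the interval of a box. We have $\mathbb E\sum|r_i|\le Cn$. By (20) and Markov's inequality, for large $b$ and all large $K$ there are at least $c_2n$ useful blocks with probability at least $0.97$, where $c_2=\mu/(24L)$.

*Deleting obstacles.* Mark each box independently with probability $\varepsilon=\eta/\sqrt{nW}$, and delete the obstacles centered in marked boxes. Primes refer to the resulting environment.

Let $\pi>0$ be the probability that a box is originally empty. The new law of one box has a density, relative to the old law, with second moment $1+\varepsilon^2(1-\pi)/\pi$. There are at most $nW/(Lb)$ independent boxes. For small fixed $\eta>0$, the laws of the two environments are therefore within $0.01$ in total variation.

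Theorem 1 gives $W=O(n^{3/4})$, so $\varepsilon n\to\infty$. With probability at least $0.96$, the number $j$ of useful blocks whose box is marked is at least $c_2\varepsilon n/2$. Replace each such block by constant-rate motion with $(e,u)=(0,0)$, which is now feasible. This saves at least $4j$. Joining the at most $2j+1$ pieces through $e^{\rm s}$ costs at most $2j+1$. Hence, for $j\ge1$,

$$H_{0,n}(0,0)-H'_{0,n}(0,0)\ge j.$$

Now choose an optimizer of $H'_{0,n}(W,W)$ as a function of the new environment only. By (20) and the total variation bound, with probability at least $0.98$ it is within $\rho$ of a box at no more than $Cn/K^2$ times. At each such time it is close to at most two boxes.

Given the new environment and the grid, a box is marked with probability at most $\varepsilon/\pi$. With probability at least $0.97$, the number $j'$ of times at which this trajectory is within $\rho$ of a marked box is thus at most $C\varepsilon n/(\pi K^2)$, with $C$ absolute.

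Cut the trajectory at these times and apply Assumption 3b to each piece in the new environment. At the cuts the state is $e^{\rm s}$. At all other times the offset is unchanged and is out of reach of the deleted obstacles. The result is feasible in the original environment, so

$$H_{0,n}(W,W)-H'_{0,n}(W,W)\le j'+1.$$

*Conclusion.* For large $K$ and then large $n$, we obtain $F-F'\ge j-j'-1\ge c_2\varepsilon n/4$ with probability at least $0.9$. On this event, one of $|F|$ and $|F'|$ is at least $c_2\varepsilon n/8$. Their laws are within $0.01$ in total variation, so $\mathbb P(|F|\ge c_2\varepsilon n/8)\ge0.4$.

Combined with (19), this gives $\bar\Delta\ge c\sqrt{n/W}\ge c'(n/\bar\Delta)^{1/4}$. Therefore $\bar\Delta\ge c''n^{1/5}$. ∎

### B. Proof of Lemma 6

We use the stationary solutions known from queueing theory [20], and a version of Rains' generating function identity in the manner of [21]. Both are derived here.

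*Stationary solutions.* For $s<0$, let $D$ have the law

$$\mathbb P(D=0)=\frac{1-p}{Z(s)},\qquad \mathbb P(D=j)=\frac{\mathrm e^{sj}}{Z(s)}\quad(j\ge1),\qquad Z(s)=\frac{1-p+p\mathrm e^s}{1-\mathrm e^s}.$$

For an independent Bernoulli($p$) variable $\xi$, put $I=\min(\xi,D)$ and $G=D-I$. For $j\ge0$,

$$\mathbb P(I=0,G=j)=\frac{(1-p)\mathrm e^{sj}}{Z(s)},\qquad \mathbb P(I=1,G=j)=\frac{p\mathrm e^{s(j+1)}}{Z(s)}.$$

Thus $I$ and $G$ are independent, and $I$ is Bernoulli with mean $\alpha=p\mathrm e^s/(1-p+p\mathrm e^s)$.

Let $S$ be a two-sided walk with $S(0)=0$ and steps distributed as $D-w$, independent of the obstacles. Its drift is

$$\delta=(\log Z)'(s)-w=\alpha+\frac{\alpha(1-p)}{p-\alpha}-w.$$

On $(0,p)$ we have $d\delta/d\alpha>1$ and $d^2\delta/d\alpha^2>0$, and $\delta$ vanishes at $\alpha_0$. Consequently,

$$\alpha=\alpha_0+\nu\delta-\kappa\delta^2+O(|\delta|^3),\qquad \nu\in(0,1),\quad\kappa>0. \tag{21}$$

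Put $B_k(x)=\min_y[H_{k,n}(x,y)+S(y)]$, with $B_n=S$, and $D_k(x)=B_k(x+1)-B_k(x)+w$. Dynamic programming gives

$$I_k(x):=B_k(x)-B_{k+1}(x)=\min\big(\xi_{k,x},D_{k+1}(x)\big),$$

$$D_k(x)=\big(D_{k+1}(x)-I_k(x)\big)+I_k(x+1).$$

By the independence of $I$ and $G$ and backward induction, the $D_k(x)$ are i.i.d. in $x$ with the law of $D$. Moreover, $I_k(0)$ is independent of $(D_k(x))_{x\ge0}$. That sequence and the earlier obstacles determine $I_0(0),\dots,I_{k-1}(0)$. The $I_k(0)$ are therefore independent, and $B_0(0)$ is binomial with parameters $n$ and $\alpha$. Taking $\delta=0$ proves a).

*Concentration.* Put $\bar y=\lfloor\nu n\rfloor$ and

$$X=B_0(0)-S(\bar y)=\min_{0\le y\le n}\big[H_{0,n}(0,y)+S(y)-S(\bar y)\big].$$

Its mean is $M(s)=n\alpha(s)-\bar y\delta(s)$. Let $\mathbb E_{s_1,s_2}$ denote expectation when the steps of $S$ between $0$ and $\bar y$ have parameter $s_1$ and the others have parameter $s_2$.

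The factor $\exp(-(s_1-s_2)S(\bar y))$ changes the parameter of these $\bar y$ steps from $s_1$ to $s_2$, with normalization $\big(\mathrm e^{(s_1-s_2)w}Z(s_2)/Z(s_1)\big)^{\bar y}$. The binomial law of $B_0(0)$ then gives

$$\mathbb E_{s_1,s_2}\,\mathrm e^{(s_1-s_2)X}=\exp\int_{s_2}^{s_1}M(s)\,ds. \tag{22}$$

Split the minimum defining $X$ into $y\le\bar y$ and $y\ge\bar y$. Each part is at least $X$ and involves only one of the two groups of steps. For small $\lambda>0$, it follows that

$$\mathbb E_{s,s}\,\mathrm e^{-\lambda X}\le\mathbb E_{s,s+\lambda}\,\mathrm e^{-\lambda X}+\mathbb E_{s-\lambda,s}\,\mathrm e^{-\lambda X}.$$

Take $\lambda=n^{-1/3}$, and choose $s$ so that $\delta=tn^{-1/3}$. For $n\ge n_0(t)$, the choice of $\bar y$ gives $|M'|\le C(1+|t|)n^{2/3}$ on $[s-\lambda,s+\lambda]$. By (22),

$$\mathbb E\,\mathrm e^{-\lambda(X-M(s))}\le2\mathrm e^{C(1+|t|)}.$$

Jensen's inequality now gives

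$$\mathbb E|X-M(s)|=2\,\mathbb E(M(s)-X)_+\le C(1+|t|)n^{1/3}.$$

*Uniformity in the endpoints.* Decompose

$$\begin{aligned}B_0(x)-S(y)-n\alpha+\delta(y-x)={}&[B_0(x)-B_0(0)-\delta x]+[X-M(s)]\\&-[S(y)-S(\bar y)-\delta(y-\bar y)].\end{aligned}$$

The first and third brackets are centered random walks with uniformly bounded step variance. Apply Kingman's inequality to both signs and both directions, with $\eta=\frac14n^{-1/3}$. For all $x,y$, the left side has absolute value at most

$$n^{1/3}\tilde Y_t+\tfrac14n^{-1/3}\big(|x|+|y-\bar y|\big),\qquad \mathbb E\tilde Y_t\le C(1+|t|).$$

Use (21) and $|y-\bar y|\le(a+|z|)n^{2/3}+1$, and put $Y_t=\tilde Y_t+1$. For $n\ge n_0(t)$,

$$\Big|\frac{B_0(x)-S(y)-\alpha_0n}{n^{1/3}}+\kappa t^2+tz\Big|\le Y_t+\tfrac12a+\tfrac14|z|.$$

Finally, $H_{0,n}(x,y)\ge B_0(x)-S(y)$, with equality at a minimizer $y_t(x)$. This proves (15) and (16). ∎
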